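\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ly}{\mathcal L}

\begin{document}

\title{A Short Convergence Proof for RC-ALADIN\\ with Quantized Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Du, Johansson and
Rikos on the linear convergence of quantized decentralized RC-ALADIN to a
neighborhood of the optimum. Squaring two update rules and subtracting gives
an exact identity for the Lyapunov function. The convergence recursion follows
with its original constant, and no term is neglected. We also settle two
points that the original proof leaves unproved: the iterates are bounded, and
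one contraction factor serves all iterations. Neither needs Lipschitz
gradients. An example shows that the original statement requires two
qualifications. Its auxiliary inequality can fail when all local solutions
are exactly optimal, and the bound on the iterates in its error term cannot be
an arbitrary Euclidean bound.
\end{abstract}

\section{Introduction}

In decentralized optimization, the nodes of a network minimize a sum of
private costs by exchanging messages with their neighbors. On digital links
these messages are rounded, and a convergence analysis has to follow the
rounding errors through both the primal and the dual variables. We consider
this task for the Reduced Consensus Augmented Lagrangian Alternating Direction
Inexact Newton (RC-ALADIN) method.

\noindent\textbf{Existing Literature.}
Du and Wang \cite{DW} introduced RC-ALADIN and analyzed it with the Lyapunov
function used below. Du, Johansson and Rikos \cite{DJR} replaced its
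coordinator by a quantized averaging protocol for directed graphs. The
resulting algorithm is called QuDRC-ALADIN, and its convergence theorem
\cite[Theorem~1]{DJR} is our subject. The extended paper \cite{DWJR} returns
to this algorithm and adds second-order variants.

Our argument comes from operator splitting. Without quantization, RC-ALADIN is
the Peaceman--Rachford method for the consensus problem, known in federated
learning as FedSplit \cite{PW}. Comparing $\|u+v\|^2$ with $\|u-v\|^2$ for a
monotone pair $(u,v)$ goes back to Minty \cite{Minty}, and Lions and Mercier
\cite{LM} used it for the Peaceman--Rachford method. Descent inequalities and
tight rates for the exact iteration appear in \cite{DY} and \cite{GB}. We
claim no novelty for this device. Our observation is that it applies directly
to the quantized iterates, and yields their Lyapunov function up to one cross
term.

\noindent\textbf{Main Contributions.}
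\\ \noindent\textbf{A.}
We derive \cite[Theorem~1]{DJR} from a single identity, under the same
assumptions and with the same constant (see Theorem~\ref{thm}). The two
qualifications that we attach to the statement cannot be dropped (see
Remark~\ref{rem} and Section~\ref{sec:ex}).
\\ \noindent\textbf{B.}
From the same identity we obtain boundedness of the iterates and a contraction
factor that is independent of the iteration. The resulting neighborhood
shrinks to the optimum with the quantization level (see Corollary~\ref{cor}).

\section{Notation and Preliminaries}

\textbf{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean,
sum and maximum norms, and $\mathbf 1$ for the all-ones vector. Floors,
ceilings, maxima, minima and inequalities of vectors are taken entrywise. A
symbol without its node index, such as $\lambda$, stacks the vectors
$\lambda_1,\dots,\lambda_N$. Iteration $k=0,1,\dots$ maps $a^{[k]}$ to
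$a^{[k+1]}$, and we abbreviate these values as $a$ and $a^+$.

\textbf{Graph Theory.}
The nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, send messages along the edges
of a digraph $\mathcal G$. If $\mathcal G$ is strongly connected with diameter
$D$, then any node reaches any other in at most $D$ steps.

\textbf{Quantization.}
At quantization level $\Delta>0$, a vector $y\in\mathbb R^n$ is encoded as
$\lfloor y/\Delta\rfloor\in\mathbb Z^n$.

\section{Problem Formulation}

Node $i$ holds a cost $f_i:\mathbb R^n\to\mathbb R$, and the network solves
\begin{equation}\label{eq:prob}
 \min_{x,z}\ \sum_{i=1}^N f_i(x_i)\quad
 \text{s.t.}\quad x_i=z,\ \ i\in\mathcal V .
\end{equation}
We work under the assumptions of \cite[Theorem~1]{DJR}.

\begin{assumption}\label{as1}
The digraph $\mathcal G$ is strongly connected, and $D$ and $\Delta$ are
available at all nodes.
\end{assumption}

\begin{assumption}\label{as2}
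Each $f_i$ is differentiable and strongly convex with modulus $\mu_i>0$.
\end{assumption}

Differentiability is the weakest reading of the term ``simply smooth'' in
\cite{DJR}. By convexity it makes $\nabla f_i$ continuous, but not necessarily
Lipschitz. Problem \eqref{eq:prob} has a unique solution $z^*$, and its
multipliers satisfy
\begin{equation}\label{eq:kkt}
 \lambda_i^*=-\nabla f_i(z^*),\qquad \sum_{i=1}^N\lambda_i^*=0 .
\end{equation}

\section{Preliminaries of QuDRC-ALADIN}

Fix $\rho>0$. Starting from arbitrary $\hat z_i,\hat\lambda_i\in\mathbb R^n$,
node $i$ repeats the following steps \cite[Algorithm~1]{DJR}:
\begin{subequations}\label{eq:alg}
\begin{align}
 x_i^+&=\mathop{\arg\min}_{x_i}\ f_i(x_i)+\hat\lambda_i^\top x_i
        +\tfrac{\rho}{2}\|x_i-\hat z_i\|^2,\label{eq:x}\\
 g_i&=\rho(\hat z_i-x_i^+)-\hat\lambda_i,\label{eq:g}\\
 \hat z_i^+&=\text{quantized average of the } y_j:=x_j^+-g_j/\rho,
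        \label{eq:z}\\
 \hat\lambda_i^+&=\rho(x_i^+-\hat z_i^+)-g_i .\label{eq:l}
\end{align}
\end{subequations}
The optimality condition of \eqref{eq:x} says that $g_i=\nabla f_i(x_i^+)$.

Step \eqref{eq:z} is carried out by the following protocol
\cite[Algorithm~2]{DJR}. Node $i$ starts with a mass
$\chi_i=2\lfloor y_i/\Delta\rfloor$ and a counter $\xi_i=2$.
\begin{enumerate}
\item In each round, while $\xi_i>1$, the node removes the piece
$\lfloor\chi_i/\xi_i\rfloor$ from $\chi_i$, lowers $\xi_i$ by one, and sends
the piece at random to an out-neighbor or to itself. Afterwards, every piece
received is added to $\chi_i$ and raises $\xi_i$ by one.
\item The rounds are grouped in windows of length $D$. When a window opens,
the node sets $m_i=\lfloor\chi_i/\xi_i\rfloor$ and
$M_i=\lceil\chi_i/\xi_i\rceil$. In each round it replaces $m_i$ by the
minimum, and $M_i$ by the maximum, over itself and its in-neighbors.
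\item If $\|M_i-m_i\|_\infty\le1$ when the window closes, the node stops and
returns $\hat z_i^+=\Delta m_i$.
\end{enumerate}
Under Assumption~\ref{as1} the protocol stops after finitely many rounds with
probability one \cite{RG}. As in \cite{DJR}, this fact serves only to make
\eqref{eq:alg} well defined. Our estimates hold for every completed iteration,
whatever the random choices.

\section{Convergence of QuDRC-ALADIN}

In this section, we first establish the one property of the protocol that we
need, and then state the theorem. The property is known
\cite[Eq.~(19)]{DJR}. We prove it to keep the argument self-contained.

\begin{lemma}\label{lem}
After every iteration of \eqref{eq:alg}, all nodes hold the same value
$\hat z^+$, and $\|\sum_i\hat\lambda_i^+\|_\infty\le2\rho N\Delta$.
\end{lemma}
\textit{Proof.}
A window lasts $D$ rounds, so it closes with the same minimum $m$ and maximum
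$M$ at every node. Hence all nodes stop together, with $\hat z^+=\Delta m$.
When the last window opened, we had
$\xi_i m\le\chi_i\le\xi_i(m+\mathbf 1)$ for all $i$. The protocol conserves
$\sum_i\chi_i$ and $\sum_i\xi_i=2N$, so summation gives
$m\le\frac1N\sum_i\lfloor y_i/\Delta\rfloor\le m+\mathbf 1$. Therefore every
entry of $\sum_i\hat\lambda_i^+=\rho\sum_i(y_i-\Delta m)$ lies in
$[0,2\rho N\Delta]$. \hfill$\blacksquare$

\smallskip
From now on we write $\hat z$ for the common value of the $\hat z_i$. The
Lyapunov function of \cite{DW,DJR} is
\begin{equation}\label{eq:lyap}
 \Ly=\frac1\rho\sum_{i=1}^N\|\hat\lambda_i-\lambda_i^*\|^2
     +\rho N\|\hat z-z^*\|^2 .
\end{equation}
As in \cite{DJR}, the error term involves a constant $0<M_z<\infty$ that
bounds the distance to $z^*$. We choose it so that
\begin{equation}\label{eq:M}
 \|\hat z^{[k]}-z^*\|_1\le M_z\qquad\text{for all }k\ge1 .
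\end{equation}
Corollary~\ref{cor} shows that this is always possible.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as1} and \ref{as2} hold, let $\rho>0$, and let $M_z$
satisfy \eqref{eq:M}. At every iteration $k\ge1$ of \eqref{eq:alg} there is a
$\delta>0$ such that
\begin{equation}\label{eq:rec}
 \Ly^+\le\frac{1}{1+\delta}\,\Ly+\frac{4}{1+\delta}\,6\rho M_zN\Delta .
\end{equation}
Moreover, \eqref{eq:rec} holds for every $\delta>0$ that satisfies
\begin{equation}\label{eq:cond}
 \delta\Ly^+\le4\sum_{i=1}^N\mu_i\|x_i^+-z^*\|^2 .
\end{equation}
Such a $\delta$ exists, except when $\Ly^+>0$ and $x_i^+=z^*$ for all $i$.
\end{theorem}
\textit{Proof.} See Appendix~\ref{app1}. \hfill$\blacksquare$

\begin{remark}\label{rem}
Inequalities \eqref{eq:cond} and \eqref{eq:rec} are (21) and (22) of
\cite{DJR}. We have qualified the statement given there in two ways. First,
\cite{DJR} asserts \eqref{eq:cond} without exception. In the excepted case
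\eqref{eq:cond} is impossible, and Section~\ref{sec:ex} shows that this case
occurs. Second, \cite{DJR} introduces $M_z$ as an unspecified finite bound in
the Euclidean norm. Our $M_z$ is such a bound, since
$\|\cdot\|\le\|\cdot\|_1$, and any larger number may replace it.
Section~\ref{sec:ex} shows that the smallest Euclidean bound does not suffice.

The restriction to $k\ge1$ is implicit in \cite{DJR}, whose proof uses the
conclusions of Lemma~\ref{lem} for the current iterate as well. If the nodes
start from a common $\hat z$, our proof also covers $k=0$ once $M_z$ is large
enough that
$|(\hat z^{[0]}-z^*)^\top\sum_i\hat\lambda_i^{[0]}|\le2\rho M_zN\Delta$.
\end{remark}

A linear rate requires the same $\delta$ at all iterations. The next result
supplies it, including at the iterations where \eqref{eq:cond} fails.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as1} and \ref{as2} hold. Fix $\rho>0$, the initial
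values and any $\Delta_0>0$, and let $0<\Delta\le\Delta_0$.
\begin{enumerate}
\item[(a)] Some finite $M_z$, independent of $\Delta$, satisfies \eqref{eq:M}.
\item[(b)] There is a $\delta=\delta(\Delta)>0$ for which \eqref{eq:rec} holds
at all $k\ge1$. Consequently,
\begin{equation}\label{eq:rate}
 \Ly^{[k]}\le\frac{\Ly^{[1]}}{(1+\delta)^{k-1}}
            +\frac{24\rho M_zN\Delta}{\delta}.
\end{equation}
With $M_z$ as in (a), the last term tends to $0$ as $\Delta\to0$.
\item[(c)] If each $\nabla f_i$ is $L_i$-Lipschitz, then (b) holds with
$\delta=\min_i 4\rho\mu_i/(\rho^2+L_i^2)$.
\end{enumerate}
\end{corollary}
\textit{Proof.} See Appendix~\ref{app2}. \hfill$\blacksquare$

\smallskip
\noindent\textbf{Comparison with Previous Works.}
We compare with the proof printed in \cite[Appendix~I]{DJR}. It uses a lemma
that expresses $x_i^+$ through four primal and dual iterates, and substitutes
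this expression into the strong monotonicity inequality. The result is split
into five sums. Two of them telescope, the other three are estimated
separately, and terms of order $\Delta^2$ are then discarded. In
Appendix~\ref{app1}, one difference of squares replaces all of these steps.
Appendix~\ref{app2} has no counterpart in that proof, which takes both
$M_z<\infty$ and the existence of $\delta$ for granted. In
\cite[Theorem~7]{DW} the analogue of \eqref{eq:cond} is a hypothesis.

\section{Numerical Example}\label{sec:ex}

In this section, we justify Remark~\ref{rem} with an orbit that can be
computed by hand. Take any strongly connected digraph, $\rho=\Delta=1$, and
$f_i(x)=\|x-\frac34\mathbf 1\|^2$ for all $i$. Then $z^*=\frac34\mathbf 1$,
$\lambda^*=0$, and \eqref{eq:x}--\eqref{eq:g} give
$y_i=\mathbf 1-\frac13(\hat z_i-\hat\lambda_i)$. When all
$\lfloor y_i\rfloor$ agree, the protocol returns their common value after one
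window. Hence the algorithm alternates between the two rows below, where each
vector is listed by its common entry.
\[
\begin{array}{cc|cc|cc|c}
 \hat z&\hat\lambda_i&x_i^+&y_i&\hat z^+&\hat\lambda_i^+&\Ly\\ \hline
 1&1/4&3/4&3/4&0&3/4&Nn/8\\
 0&3/4&1/4&5/4&1&1/4&9Nn/8
\end{array}
\]

In the first row, $x_i^+=z^*$ for all $i$ while $\Ly^+=9Nn/8$. So
\eqref{eq:cond} fails for all $\delta>0$ at every second iteration. Small
changes of the initial values leave the floors unchanged and decay by a factor
of $3$ per iteration. Thus, on an open set of initial values, no fixed
$\delta>0$ satisfies \eqref{eq:cond} along the whole run.

Next, $\frac34\sqrt n$ bounds the Euclidean distance from $z^*$ to every
$\hat z$ and every $y_i$ on this orbit. With this number as $M_z$, inequality
\eqref{eq:rec} for the first row would imply $Nn<18N\sqrt n$. This is false
for $n\ge324$.

\section{Conclusions and Future Directions}

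In this paper, we reduced the convergence theorem for QuDRC-ALADIN to a
difference of two squares, in which quantization appears only through the sum
of the dual variables. The same identity gave bounded iterates and a uniform
linear rate to a neighborhood of the optimum.

The analysis uses the protocol only through Lemma~\ref{lem}. A natural next
step is to treat protocols that leave the nodes with slightly different
estimates.

\appendices
\section{Proof of Theorem \ref{thm}}\label{app1}

Put $u_i=x_i^+-z^*$ and $v_i=(g_i+\lambda_i^*)/\rho$. The updates \eqref{eq:g}
and \eqref{eq:l} read
\begin{align*}
 u_i+v_i&=(\hat z-z^*)-(\hat\lambda_i-\lambda_i^*)/\rho,\\
 u_i-v_i&=(\hat z^+-z^*)+(\hat\lambda_i^+-\lambda_i^*)/\rho .
\end{align*}
Take squared norms and sum over $i$, using $\sum_i\lambda_i^*=0$. With the
cross term $c=2(\hat z-z^*)^\top\sum_i\hat\lambda_i$, we get
\begin{equation}\label{eq:sq}
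 \rho\|u+v\|^2=\Ly-c,\qquad \rho\|u-v\|^2=\Ly^++c^+ .
\end{equation}
Subtraction gives the identity
\begin{equation}\label{eq:id}
 \Ly^++4\rho\,u^\top v=\Ly-c-c^+ .
\end{equation}
Since $\rho v_i=\nabla f_i(x_i^+)-\nabla f_i(z^*)$, strong convexity gives
$4\rho\,u^\top v\ge S:=4\sum_i\mu_i\|u_i\|^2$. Lemma~\ref{lem} and
\eqref{eq:M} give $|c|,|c^+|\le E:=4\rho M_zN\Delta$. Hence
$\Ly^++S\le\Ly+2E$. Every $\delta>0$ with
\begin{equation}\label{eq:suff}
 \delta\Ly^+\le S+4E
\end{equation}
therefore satisfies $(1+\delta)\Ly^+\le\Ly+6E$, which is \eqref{eq:rec}. Such
a $\delta$ exists because $E>0$. Finally, \eqref{eq:cond} reads
$\delta\Ly^+\le S$. It implies \eqref{eq:suff}, and it has a positive solution
unless $S=0<\Ly^+$. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}\label{app2}

We keep the notation of Appendix~\ref{app1}. Note that \eqref{eq:sq} and
\eqref{eq:id} were obtained without \eqref{eq:M}. We have $v=\nabla h(u)$ for
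the convex function
\[
 h(u)=\frac1\rho\sum_{i=1}^N
 \big(f_i(z^*+u_i)-f_i(z^*)+u_i^\top\lambda_i^*\big),
\]
and $h(u)\ge\frac{1}{2\rho}\sum_i\mu_i\|u_i\|^2$ by strong convexity.

\textit{(a)} Let $\eta=2\Delta_0\sqrt{nN}$. We begin with the standard
argument by which the conjugate of a finite convex function grows
superlinearly. Choose $w$ with $\|w\|=2\eta$ and $v^\top w=2\eta\|v\|$. The
inequality $h(w)\ge h(u)+v^\top(w-u)$ gives
\begin{equation}\label{eq:coer}
 u^\top v\ge h(u)+2\eta\|v\|-h(w)\ge2\eta\|u-v\|-C,
\end{equation}
where $C=\max_{\|p\|=2\eta}h(p)+\sup_p\,(2\eta\|p\|-h(p))$ is finite.

Put $\ell=\sqrt{\Ly/\rho}\ge\sqrt N\|\hat z-z^*\|$. Lemma~\ref{lem} and the
Cauchy--Schwarz inequality give $|c|\le2\rho\eta\ell$ and
$|c^+|\le2\rho\eta\ell^+$. Suppose that $\ell^+>\max\{\ell,2\eta\}$. Then
\eqref{eq:id} gives $u^\top v\le\eta\ell^+$, and \eqref{eq:sq} gives
$\|u-v\|^2\ge\ell^+(\ell^+-2\eta)\ge(\ell^+-2\eta)^2$. Inserting both in
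\eqref{eq:coer} yields $\ell^+\le4\eta+C/\eta$. By induction,
\[
 \ell^{[k]}\le\max\{\ell^{[1]},\,4\eta+C/\eta\},\qquad k\ge1 .
\]
The $y_i$ of iteration $0$ do not depend on $\Delta$, and $\hat z^{[1]}$ is
entrywise within $2\Delta_0$ of their mean by Lemma~\ref{lem}. So $\ell^{[1]}$,
and hence $\ell^{[k]}$, is bounded uniformly in $\Delta$ and $k$. Since
$\|\hat z-z^*\|_1\le\ell\sqrt{n/N}$, this proves (a).

\textit{(b)} By \eqref{eq:sq}, $\Ly^+\le\rho\|u-v\|^2+E$. Thus \eqref{eq:suff},
and with it \eqref{eq:rec}, holds as soon as
\begin{equation}\label{eq:two}
 0<\delta\le2\quad\text{and}\quad\delta\rho\|u-v\|^2\le S+2E .
\end{equation}
Since $S\le\Ly+2E$, the proof of (a) confines $u$ to a closed ball $B$ that is
independent of $k$ and $\Delta$. Both $v$ and $S$ are continuous functions of
$u$, so \eqref{eq:two} holds at all $k\ge1$ with
\[
 \frac1\delta=\frac12+\max_{u\in B}\frac{\rho\|u-v(u)\|^2}{S(u)+2E}.
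\]
Iterating \eqref{eq:rec} gives \eqref{eq:rate}, whose last term is $6E/\delta$.

Now let $\Delta\to0$, so that $E\to0$, and fix $\varepsilon>0$. The product of
$E$ and the ratio above is at most $\frac\rho2\|u-v(u)\|^2$. This is below
$\varepsilon$ on a fixed neighborhood of $u=0$, because $v(0)=0$. On the rest
of $B$, the function $S$ is bounded away from zero, so the product tends to
zero uniformly. Hence $E/\delta\to0$.

\textit{(c)} From $u_i^\top v_i\ge0$ and $\rho\|v_i\|\le L_i\|u_i\|$ we get
\[
 \delta\rho\|u_i-v_i\|^2\le\delta\,\frac{\rho^2+L_i^2}{\rho}\,\|u_i\|^2
 \le4\mu_i\|u_i\|^2 .
\]
Also $\delta\le2$, because $\mu_i\le L_i$. Summing over $i$ gives
\eqref{eq:two}. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{DW}
X.~Du and J.~Wang, ``Consensus ALADIN: A framework for distributed
optimization and its application in federated learning,'' arXiv:2306.05662,
2023.

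\bibitem{DJR}
X.~Du, K.~H. Johansson, and A.~I. Rikos, ``Decentralized optimization via
RC-ALADIN with efficient quantized communication,'' in \emph{IEEE Conference
on Decision and Control}, 2025, pp. 4357--4363. Numbering follows
arXiv:2508.06197.

\bibitem{DWJR}
X.~Du, J.~Wang, K.~H. Johansson, and A.~I. Rikos, ``Distributed and
decentralized optimization algorithms via Consensus ALADIN,''
arXiv:2605.20638, 2026.

\bibitem{PW}
R.~Pathak and M.~J. Wainwright, ``FedSplit: An algorithmic framework for fast
federated optimization,'' arXiv:2005.05238, 2020.

\bibitem{Minty}
G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke
Mathematical Journal}, vol.~29, pp. 341--346, 1962.

\bibitem{LM}
P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two
nonlinear operators,'' \emph{SIAM Journal on Numerical Analysis}, vol.~16,
no.~6, pp. 964--979, 1979.

\bibitem{DY}
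D.~Davis and W.~Yin, ``Faster convergence rates of relaxed Peaceman--Rachford
and ADMM under regularity assumptions,'' \emph{Mathematics of Operations
Research}, vol.~42, no.~3, pp. 783--805, 2017.

\bibitem{GB}
P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for
Douglas--Rachford splitting and ADMM,'' \emph{IEEE Transactions on Automatic
Control}, vol.~62, no.~2, pp. 532--544, 2017.

\bibitem{RG}
A.~I. Rikos, A.~Grammenos, E.~Kalyvianaki, C.~N. Hadjicostis,
T.~Charalambous, and K.~H. Johansson, ``Distributed optimization for quadratic
cost functions with quantized communication and finite-time convergence,''
\emph{IEEE Transactions on Control of Network Systems}, vol.~12, no.~1,
pp. 930--942, 2025.

\end{thebibliography}

\end{document}
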